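# Sharp Stability and Sampling Bounds for Probability Objectives with Mixed-Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-stage stochastic programs with complete mixed-integer linear recourse and random right-hand side, the probability that costs exceed a threshold is known to be jointly continuous in the decision and the underlying measure if a certain exceptional set is null. We replace this condition by a necessary and sufficient one. For densities of bounded variation and recourse functions without flat pieces, we obtain a global joint Lipschitz estimate in the Prokhorov metric. For empirical measures no condition on the distribution is needed. If the recourse matrix is integral, with $s\ge2$ rows and entries bounded by $\Delta$, then $O_s(\Delta^{s/2}\sqrt{\log 2\Delta}\;\varepsilon^{-2})$ observations give expected error $\varepsilon$, uniformly over all decisions and thresholds. For fixed $s$ this order is optimal in the worst case. With an integer first stage, the lower bound applies to every method of selecting a decision. We close with random recourse costs, for which the optimal order is $\Delta^s\varepsilon^{-2}$.

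**Key Words.** Stochastic programming, mixed-integer recourse, excess probability, stability, sample complexity.

**AMS subject classifications.** 90C15, 90C11, 90C31.

## 1 Introduction

A risk averse planner facing a two-stage decision problem may wish to minimize the probability $Q_{\mathbb P}(x,\mu)$ that the total costs of a first-stage decision $x$ exceed a given level. The distribution $\mu$ of the data is rarely known exactly, and computations usually replace it by a discrete measure. The dependence of $Q_{\mathbb P}$ on both arguments is therefore a basic issue. It is delicate under mixed-integer recourse, since the event in question may have infinitely many connected components.

Schultz [15, Proposition 3.5] proved that $Q_{\mathbb P}$ is jointly continuous at $(x,\mu)$, with respect to weak convergence of measures, if $\mu$ charges neither the threshold level nor the discontinuities of the cost function. Schultz and Tiedemann [16] added a Hölder estimate in a polyhedral discrepancy. It requires a moment bound, and its exponent is less than one, so for samples of size $n$ it yields rates slower than $n^{-1/2}$. Qualitative continuity was extended to a broad class of risk functionals in [5]. For expectation objectives, uniform laws of large numbers and limit theorems are available in [13, 7]. Lam and Li [10] use the Vapnik–Chervonenkis (VC) dimension to study feasibility of sampled models with finitely many integer recourse decisions. The recent sample complexity bounds of [4] concern Lipschitz or smooth strongly convex losses, which excludes our integrands.

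In the present paper we strengthen the continuity theorem of [15] in three steps. Complete recourse and dual feasibility are assumed throughout, as they are there.

First, we compute the exact jump of $Q_{\mathbb P}$ at every pair $(x,\mu)$ and thereby characterize its continuity points (Proposition 3.1).

Secondly, we derive a modulus of continuity valid on the whole decision space, provided that the recourse function has no flat pieces or the first-stage costs stay fixed (Proposition 3.2). It is linear if $\mu$ has a density of bounded variation.

Thirdly, and this is our main result, we remove all conditions on $\mu$ when the approximating measures are empirical. Let the recourse matrix be integral, with $s$ rows and entries of absolute value at most $\Delta$, and put

$$d(s,\Delta):=\begin{cases}\log 2\Delta, & s=1,\\ \Delta^{s/2}\sqrt{\log 2\Delta}, & s\ge 2.\end{cases}\tag{1}$$

Then the worst-case expected error of the sampled objective, uniformly over all decisions and thresholds, equals

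$$\min\Big\{1,\sqrt{d(s,\Delta)/n}\Big\}$$

up to factors depending only on $s$ (Propositions 4.2 and 4.5). The upper bound does not involve the numbers of variables, the costs, the technology matrix, or the size of the feasible set. The lower bound holds, for a model with one integer first-stage variable, against every rule that selects a decision from the sample. We do not determine the optimal dependence on $s$.

Several of our tools have a history. Rounding formulas for mixed-integer value functions are due to Blair [3], asymptotic periodicity goes back to Gomory [8] (see [14] for mixed-integer recourse), and the proximity argument is that of Cook, Gerards, Schrijver and Tardos [6]. Nguyen and Pak [12] bound the VC dimension of Presburger formulas with a fixed number of variables by splitting them into polyhedral and periodic parts. Their lower bound lists all binary words in consecutive blocks. We use both ideas. For rational costs, mere finiteness of the VC dimension could also be obtained along these lines from the quantifier elimination in [19]. Chinese remaindering appears in hardness proofs for two-stage integer programs [9]. To our knowledge, the order (1) and the construction attaining it are new.

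Section 2 introduces the model and some facts about its value function. Section 3 contains the continuity results and a finite description of the excess event. Sampling is treated in Section 4, and Section 5 turns to random costs.

## 2 Modeling

The second-stage value function is

$$\Phi(t):=\min\{q^Ty+q'^Ty' : Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\},\qquad t\in\mathbb R^s .$$

Given $c\in\mathbb R^m$, $T\in\mathbb R^{s\times m}$, a threshold $\varphi_o\in\mathbb R$ and a Borel probability measure $\mu$ on $\mathbb R^s$, put

$$M(x):=\{h\in\mathbb R^s : c^Tx+\Phi(h-Tx)>\varphi_o\},\qquad Q_{\mathbb P}(x,\mu):=\mu(M(x)).$$

We minimize $Q_{\mathbb P}(\cdot,\mu)$ over a nonempty set $X\subseteq\mathbb R^m$, which may be unbounded and may involve integer requirements. The standing assumptions are

- **(A1)** $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$,
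- **(A2)** $\{u\in\mathbb R^s: W^Tu\le q,\ W'^Tu\le q'\}\neq\emptyset$.

In [15] the matrices $W,W'$ are rational. After scaling the rows we take them to be integral, with entries of absolute value at most an integer $\Delta\ge1$. All other data are real. Under these assumptions the minimum defining $\Phi$ is attained, and $\Phi$ is real-valued and lower semicontinuous (see [15, Proposition 2.1]).

We write $\|\cdot\|$ for the maximum norm, $e_j$ for the unit vectors and $e$ for their sum. Integer parts $\lfloor\cdot\rfloor$, fractional parts $\{\cdot\}$, and maxima and minima of vectors are taken componentwise. Set

$$A:=(W,W'),\qquad \bar q:=(q,q'),\qquad V:=s!\,(2\Delta)^s .$$

Among identical columns of $W$, and among those of $W'$, only a cheapest one matters. Hence we may assume that $A$ has $\bar n\le2(2\Delta+1)^s\le V^3$ columns.

For a basis $B$ of $A$, let $u_B$ solve $B^Tu=\bar q_B$. The basis is dual feasible for $(A,\bar q)$ if $A^Tu_B\le\bar q$. The same terminology applies to $(W',q')$. Note that $W'$ has rank $s$ by (A1), since countably many proper affine subspaces cannot cover $\mathbb R^s$.

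**Lemma 2.1** *There are families $\mathcal B$ and $\mathcal B'$ of dual feasible bases for $(A,\bar q)$ and $(W',q')$ whose cones $B(\mathbb R^s_+)$ cover $\mathbb R^s$ and $W'(\mathbb R_+^{m'})$, respectively. Within each family the cones have disjoint interiors, and $\sum_B|\det B|\le V$.*

**Proof:** We treat $(A,\bar q)$, the other case being identical. Replace $\bar q_j$ by $\bar q_j+\varepsilon^j$. For small $\varepsilon>0$ all nonbasic reduced costs are nonzero, and every dual infeasible basis stays dual infeasible. The perturbed dual polyhedron is nonempty and pointed, and each vertex has exactly $s$ active constraints.

Let $\mathcal B$ consist of the corresponding bases. Their cones are the normal cones at the vertices, so they cover $A(\mathbb R_+^{\bar n})$ and have disjoint interiors. The simplices spanned by $0$ and the columns of $B\in\mathcal B$ thus have disjoint interiors as well. They lie in $[-\Delta,\Delta]^s$ and have volume $|\det B|/s!$. $\square$

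In particular, each family has at most $V$ members. For $B'\in\mathcal B'$, the matrix $G_{B'}:=|\det B'|\,B'^{-1}$ is integral, and its rows have $\ell_1$-norm at most $s!\Delta^{s-1}\le V/2$.

**Lemma 2.2** *There are functions $\gamma_{B'}:\mathbb Z^s\to\mathbb R\cup\{+\infty\}$ such that*

$$\Phi(t)=\min_{B'\in\mathcal B'}\big\{u_{B'}^Tt+\gamma_{B'}(\lfloor G_{B'}t\rfloor)\big\}\qquad\text{for all }t\in\mathbb R^s.\tag{2}$$

**Proof:** For fixed $y$, the linear program in $y'$ is feasible exactly if $t-Wy\in B'(\mathbb R_+^s)$ for some $B'\in\mathcal B'$. For every such $B'$ its value is $u_{B'}^T(t-Wy)$. By integrality, the inclusion is equivalent to $G_{B'}Wy\le\lfloor G_{B'}t\rfloor$. So (2) holds with

$$\gamma_{B'}(k):=\inf\{(q-W^Tu_{B'})^Ty : y\in\mathbb Z_+^{\bar m},\ G_{B'}Wy\le k\}.$$

The value $-\infty$ cannot occur because $\Phi$ is finite. $\square$

## 3 Structure

Let $\bar\Phi(t):=\lim_{\varepsilon\downarrow0}\sup\{\Phi(t'):\|t'-t\|\le\varepsilon\}$, and define

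$$M_b(x):=\begin{cases}\{h:\Phi(h-Tx)\le\varphi_o-c^Tx\le\bar\Phi(h-Tx)\}, & c\ne0,\\ \text{the boundary of }M(x), & c=0.\end{cases}$$

This is a Borel set disjoint from the open set $M(x)$. The sufficient condition of [15] asks that $\mu$ vanish on the set of all $h$ such that $c^Tx+\Phi(h-Tx)=\varphi_o$ or $\Phi$ is discontinuous at $h-Tx$. That set contains $M_b(x)$. The inclusion is strict in general, since jumps that do not reach the threshold are absent from $M_b(x)$.

**Proposition 3.1** *If $x_n\to x$ and $\mu_n\to\mu$ weakly, then*

$$Q_{\mathbb P}(x,\mu)\le\liminf_n Q_{\mathbb P}(x_n,\mu_n)\le\limsup_n Q_{\mathbb P}(x_n,\mu_n)\le Q_{\mathbb P}(x,\mu)+\mu(M_b(x)).$$

*Both bounds are attained by suitable sequences. Hence $Q_{\mathbb P}$ is jointly continuous at $(x,\mu)$ if and only if $\mu(M_b(x))=0$.*

**Proof:** As in [5], we pass to the product measures $\delta_{x_n}\otimes\mu_n$, which converge weakly to $\delta_x\otimes\mu$. The set $O:=\{(x',h):h\in M(x')\}$ is open. The section of its closure at $x$ lies in $M(x)\cup M_b(x)$. For $c\ne0$ this follows from the definition of $\bar\Phi$, and for $c=0$ from $M(x')=M(x)+T(x'-x)$. The portmanteau theorem [2], applied to $O$ and its closure, gives the inequalities.

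Constant sequences attain the lower bound. For the upper bound, let $x_n:=x+c/n$ and $h\in M(x)\cup M_b(x)$. There is a $t$ with $\|t-(h-Tx)\|<1/n$ and $\Phi(t)>\varphi_o-c^Tx_n$. Indeed, for $c\neq0$ we have $\bar\Phi(h-Tx)\ge\varphi_o-c^Tx>\varphi_o-c^Tx_n$, and for $c=0$ the point $h$ is in the closure of $M(x)$.

Thus $h$ has distance less than $\varepsilon_n:=(1+\|Tc\|)/n$ from the open set $M(x_n)$. Let $g_n(h)$ be the first point, in a fixed enumeration of $\mathbb Q^s$, that belongs to $M(x_n)$ and has distance less than $\varepsilon_n$ from $h$. Put $g_n(h):=h$ outside $M(x)\cup M_b(x)$. Then $\mu_n:=\mu\circ g_n^{-1}$ converges weakly to $\mu$, and $Q_{\mathbb P}(x_n,\mu_n)\ge\mu(M(x))+\mu(M_b(x))$. $\square$

To quantify continuity we use the Prokhorov metric $\pi$, which metrizes weak convergence. Let $\mathcal N$ consist of the rows of the matrices $G_{B'}$ and the nonzero vectors $u_{B'}$, $B'\in\mathcal B'$, all scaled to $\ell_1$-norm one. With $I_k:=k+[0,1)^s$ define

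$$\kappa_\mu(\varepsilon):=\sum_{k\in\mathbb Z^s}\ \max_{a\in\mathcal N}\ \sup_{b\in\mathbb R}\ \mu\big(\{h\in I_k:|a^Th-b|\le\varepsilon\}\big).$$

If $\mu$ vanishes on hyperplanes, then $\kappa_\mu(\varepsilon)\to0$ as $\varepsilon\downarrow0$, by dominated convergence. For $0<\varepsilon\le1$, each cube is covered by at most $1/\varepsilon$ of the slabs appearing here. Hence always $\kappa_\mu(\varepsilon)\ge\min\{\varepsilon,1\}$.

We say that $\Phi$ has *no flat pieces* if it is constant on no nonempty open set. By (2), this holds whenever $0$ is not a vertex of $\{u:W'^Tu\le q'\}$.

**Proposition 3.2** *There is a constant $L$, depending only on $W,W',q,q',T,c$, such that*

$$|Q_{\mathbb P}(x,\mu)-Q_{\mathbb P}(x',\nu)|\le L\,\kappa_\mu\big(\|x-x'\|+\pi(\mu,\nu)\big)$$

*for all $\varphi_o$, all $x,x'\in\mathbb R^m$ and all probability measures $\mu,\nu$, provided that $\Phi$ has no flat pieces or $c^Tx=c^Tx'$.*

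**Proof:** Put $\varepsilon:=\|x-x'\|+\pi(\mu,\nu)$ and $\eta:=(2+\|T\|+\|c\|_1)\varepsilon$, where $\|T\|$ is the operator norm. Since $\kappa_\mu(\varepsilon)\ge\min\{\varepsilon,1\}$, we may assume $0<\eta\le1/2$.

Let $E$ be the set of all $h$ for which there is an $h'$ with $\|h-h'\|\le2\varepsilon$ such that exactly one of the relations $h\in M(x)$, $h'\in M(x')$ holds. Applying the definition of $\pi$ to $M(x')$ and its complement gives

$$|Q_{\mathbb P}(x,\mu)-Q_{\mathbb P}(x',\nu)|\le2\varepsilon+\mu(E')\quad\text{for every Borel set }E'\supseteq E.\tag{3}$$

For such $h,h'$ write $t=h-Tx$, $t'=h'-Tx'$, $r=\varphi_o-c^Tx$ and $r'=\varphi_o-c^Tx'$. Then $\|t-t'\|\le\eta$ and $|r-r'|\le\eta$. Let $U$ be the open ball of radius $2\eta$ around $t$.

Suppose first that some $\lfloor G_{B'}\,\cdot\,\rfloor$ is not constant on $U$. Then

$$|(G_{B'}t)_l-j|\le V\eta\quad\text{for some index } l \text{ and some } j\in\mathbb Z.\tag{4}$$

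Otherwise, by (2), $\Phi$ is on $U$ a minimum of finitely many affine functions. If $\Phi$ has no flat pieces, the constant ones can be omitted: the set on which their omission changes the minimum is open, and $\Phi$ is constant there.

Exactly one of the inequalities $\Phi(t)\le r$, $\Phi(t')\le r'$ holds. Choose an affine function $f$ attaining the minimum at the point where it holds. Then one of $f(t)-r$, $f(t')-r'$ is nonpositive and the other is positive. Moreover, $f$ is nonconstant, either by the above omission or because $r=r'$. Hence, for some $B'$ with $u_{B'}\ne0$,

$$|u_{B'}^Tt+\gamma_{B'}(\lfloor G_{B'}t\rfloor)-r|\le(\|u_{B'}\|_1+1)\eta.\tag{5}$$

As $h$ ranges over a cube $I_k$, each $(G_{B'}t)_l$ ranges over an interval of length at most $V/2$. So the numbers of integers $j$ in (4) and of vectors $\lfloor G_{B'}t\rfloor$ in (5) are bounded in terms of $s$ and $V$. Consequently, $E\cap I_k$ is covered by at most $L_0$ slabs $\{|a^Th-b|\le\varepsilon\}$ with $a\in\mathcal N$, where $L_0$ depends only on the listed data. Summation over $k$ and (3) yield the assertion with $L=L_0+2$. $\square$

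Suppose now that $\mu$ has a density $f$ of bounded variation, and put $\mathrm{TV}(f):=\sum_l|D_lf|(\mathbb R^s)$. Given $a\in\mathcal N$, choose $l$ with $|a_l|\ge1/s$. A line parallel to $e_l$ meets the slab $\{|a^Th-b|\le\varepsilon\}$ in an interval of length at most $2s\varepsilon$. On a unit segment, the essential supremum of $f$ is at most its integral plus its essential variation. Integrating over the segments (see [1, Section 3.11]) bounds the mass of the slab within $I_k$ by $2s\varepsilon\,(\mu(I_k)+|D_lf|(\operatorname{int}I_k))$. We arrive at

**Conclusion 3.3** *If $\mu$ has a density $f$ of bounded variation, then, under the proviso of Proposition 3.2 and for every probability measure $\nu$,*

$$|Q_{\mathbb P}(x,\mu)-Q_{\mathbb P}(x',\nu)|\le2sL\,(1+\mathrm{TV}(f))\,\big(\|x-x'\|+\pi(\mu,\nu)\big).$$

*In particular, with or without flat pieces, the optimal values over any $X$ differ by at most $2sL(1+\mathrm{TV}(f))\,\pi(\mu,\nu)$.*

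**Remark 3.4** The proviso cannot be dropped. If $c\ne0$ and $\Phi$ equals $\varphi_o$ on a nonempty open set, then $\mu(M_b(0))>0$ for the standard normal distribution $\mu$, and joint continuity fails by Proposition 3.1.

Even continuity in $x$ alone may fail. Take $\bar m=0$, $W'=(1,-1)$, $q'=(1,0)$, $c=T=1$ and $\varphi_o=0$. The total costs are $\max\{x,h\}$, so $Q_{\mathbb P}(x,\mu)$ equals $1/2$ for $x\le0$ and $1$ for $x>0$. Thus Conclusion 3.3 and Proposition 3.4 of [15] also need an additional hypothesis, such as absence of flat pieces. Propositions 3.2 and 3.5 of [15] are not affected.

Estimates for arbitrary measures require a global description of $\Phi$. Put

$$P:=\operatorname{lcm}\{|\det B|:B\in\mathcal B\},\qquad \rho:=V^4,\qquad H:=V^{13s}.$$

**Lemma 3.5** *Let $B\in\mathcal B$ and $w\in\mathbb Z^s\cap B(\mathbb R_+^s)$, and define*

$$\tau:=B\big(\{B^{-1}w\}+\min\{\lfloor B^{-1}w\rfloor,\rho e\}\big).$$

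*Then $\tau\in\mathbb Z^s$, $\|\tau\|\le V^5$, and $\Phi(w+\theta)=u_B^T(w-\tau)+\Phi(\tau+\theta)$ whenever $\|\theta\|<1$.*

**Proof:** We have $\tau=w-Bv$ with $v:=\max\{\lfloor B^{-1}w\rfloor-\rho e,0\}\in\mathbb Z^s_+$, and $\|\tau\|\le s\Delta(\rho+1)\le V^5$. Adding $v$ to the $B$-components of an optimal solution for $\tau+\theta$ proves "$\le$".

For the converse we argue as in [6]. Let $\xi$ be optimal for $\Phi(w+\theta)$. Let $\xi^0$ be the basic solution belonging to $B$ and $w$, which is optimal for the linear relaxation at $w$. The vector $(\xi-\xi^0,-\theta)$ lies in the $\bar n$-dimensional kernel of $(A,I)$. By Carathéodory's theorem and Cramer's rule, it equals $\sum_{k\le\bar n}\lambda_kg^k$ with $\lambda_k\ge0$ and integer kernel vectors $g^k$ that are sign-compatible with it and satisfy $\|g^k\|\le V$.

If $\lambda_k\ge1$, the last $s$ components of $g^k$ vanish, because $\|\theta\|<1$. So we may regard $g:=\sum_k\lfloor\lambda_k\rfloor g^k$ as an integer vector in the kernel of $A$. Sign-compatibility gives $\xi^0+g\ge0$ and $\xi-g\ge0$. The first inequality implies $\bar q^Tg\ge0$, and hence $\xi-g$ is optimal for $\Phi(w+\theta)$.

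Since $\|\xi-g-\xi^0\|\le\bar nV\le\rho$, the $B$-components of $\xi-g$ are at least $v$. Subtracting $v$ from them gives a feasible solution for $\tau+\theta$ and proves "$\ge$". $\square$

**Lemma 3.6** *There is a family $\mathcal F$ of at most $H$ affine functions on $\mathbb R^s\times\mathbb R^s\times\mathbb R$ with the following property. For $w\in\mathbb Z^s$, $\|\theta\|<1$ and $r\in\mathbb R$, the validity of $\Phi(w+\theta)>r$ is determined by $w\bmod P$ and the signs of $F(w,\theta,r)$, $F\in\mathcal F$.*

**Proof:** Let $B\in\mathcal B$, $B'\in\mathcal B'$ and $l\in\{1,\dots,s\}$ vary, and take the functions

1. $(B^{-1}w)_l-j$ for $j=0,\dots,\rho$;
2. $(G_{B'}\theta)_l-j$ for $j=-V,\dots,V$;
3. $u_B^T(w-\tau)+u_{B'}^T(\tau+\theta)+\gamma_{B'}(G_{B'}\tau+k)-r$ for all $\tau,k\in\mathbb Z^s$ with $\|\tau\|\le V^5$ and $\|k\|\le V$ for which the value of $\gamma_{B'}$ is finite.

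Their number is at most $V^6+V^5+V^2(2V^5+1)^s(2V+1)^s\le H$.

The signs in the first group identify a basis $B$ with $w\in B(\mathbb R^s_+)$, and they determine $\min\{\lfloor B^{-1}w\rfloor,\rho e\}$. Since $PB^{-1}$ is integral, $w\bmod P$ determines $\{B^{-1}w\}$. So the vector $\tau$ of Lemma 3.5 is known. The signs in the second group determine $k=\lfloor G_{B'}\theta\rfloor$ for every $B'$, and $\lfloor G_{B'}(\tau+\theta)\rfloor=G_{B'}\tau+k$. By Lemmas 3.5 and 2.2, $\Phi(w+\theta)>r$ holds exactly if all the corresponding functions in the third group are positive. $\square$

## 4 Sampling

Let $\hat\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. We study

$$\mathcal E_n(\mu):=\sup_{x\in\mathbb R^m,\ \varphi_o\in\mathbb R}|Q_{\mathbb P}(x,\hat\mu_n)-Q_{\mathbb P}(x,\mu)| .$$

For any $X$, the sampled and true optimal values differ by at most $\mathcal E_n(\mu)$. Every minimizer of the sampled problem is $2\mathcal E_n(\mu)$-optimal for the true one. Since the integrands are jointly Borel measurable in parameters and data, such suprema are measurable with respect to the completed product measure.

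Below, $C$ denotes absolute constants and $C_s$ positive constants depending only on $s$. Their values may change between occurrences.

### 4.1 Upper Bounds

The VC dimension of a class of sets is the largest cardinality of a finite set all of whose subsets are traces of members of the class.

**Lemma 4.1** *The sets $\{h:\Phi(h-z)>r\}$, $z\in\mathbb R^s$, $r\in\mathbb R$, form a class of VC dimension at most*

$$d_0:=2s\log_2P+108\,s^2\log_2V .$$

*Moreover, $d_0\le C_s\,d(s,\Delta)$.*

**Proof:** Any $N$ affine functions on $\mathbb R^k$ realize at most $(2N+1)^k$ sign vectors in $\{-,0,+\}^N$. This follows by induction, since a new hyperplane adds at most two sign vectors for each one realized on it.

Fix $h_1,\dots,h_d$ and write $z=k+f$ with $k=\lfloor z\rfloor$. Then $h_i-z=w_i+\theta_i$, where $w_i=\lfloor h_i\rfloor-k$ and $\theta_i=\{h_i\}-f$ has norm less than one. By Lemma 3.6, the trace on $\{h_1,\dots,h_d\}$ is determined by $k\bmod P$ and the signs of at most $dH$ affine functions of $(k,f,r)\in\mathbb R^{2s+1}$. If all subsets occur, then

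$$2^d\le P^s(2dH+1)^{2s+1},\qquad\text{so}\qquad d\le s\log_2P+3s\log_2(3dH).$$

Using $\log_2d\le\log_2(6s)+d/(6s)$ and $18s\le V^5$, we get $d\le2s\log_2P+6s\log_2(18sH)\le d_0$.

For $s=1$, the family $\mathcal B$ has at most two members, so $P\le\Delta^2$. For $s\ge2$ we use Landau's theorem [11]: positive integers with sum at most $V$ have least common multiple at most $\exp(C\sqrt{V\log V})$. By Lemma 2.1 this bounds $P$, and the last assertion follows. $\square$

For a class of VC dimension at most $d_0$, the expected uniform deviation of $\hat\mu_n$ from $\mu$ is at most $C\sqrt{d_0/n}$ [18, Theorem 8.3.23]. Changing one observation changes this deviation by at most $1/n$, so the bounded differences inequality applies. Taking $z=Tx$ and $r=\varphi_o-c^Tx$ in Lemma 4.1, we obtain

**Proposition 4.2** *Assume (A1) and (A2), and let $W,W'$ be integral with entries bounded by $\Delta$. Then, for every probability measure $\mu$ and every $n\geq 1$,*

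$$\mathbb E\,\mathcal E_n(\mu)\le\min\Big\{1,C\sqrt{d_0/n}\Big\}\le C_s\min\Big\{1,\sqrt{d(s,\Delta)/n}\Big\}.$$

*For $0<\delta<1$, the bound $\mathcal E_n(\mu)\le C\sqrt{(d_0+\log(1/\delta))/n}$ holds with probability at least $1-\delta$.*

The first bound can be much smaller than the worst case. If $A$ is totally unimodular, for instance, then $P=\Delta=1$ and $d_0\le Cs^3\log 2s$.

### 4.2 Lower Bounds

We call pairs of points $(h_i^0,h_i^1)$, $i=1,\dots,J$, *switches* of a model if

- **(S1)** for every $x\in X$ and every $i$, at least one of $h_i^0,h_i^1$ belongs to $M(x)$;
- **(S2)** for every $\beta\in\{0,1\}^J$ there is an $x\in X$ with $h_i^{\beta_i}\notin M(x)$ for all $i$.

These conditions force the $2J$ points to be distinct. Switches will come from periodic functions with coprime periods.

**Lemma 4.3** *Let $b\ge1$ be an integer, let $\Pi$ be a finite set of pairwise coprime integers $p\ge3b2^b$, and let $X=\{0,\dots,\prod_{p\in\Pi}p-1\}$. There are $p$-periodic subadditive functions $\psi_p:\mathbb Z\to\{0,\frac12,1\}$ with $\psi_p(0)=0$ and the following property. If a model admits points $h_{p,o}$ with*

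$$h_{p,o}\in M(x)\iff\psi_p(x+o)=1\qquad(x\in X,\ p\in\Pi,\ o=0,\dots,3b-1),\tag{6}$$

*then it has $b|\Pi|$ switches.*

**Proof:** For $\beta=(\beta_0,\dots,\beta_{b-1})\in\{0,1\}^b$ let $\iota(\beta):=\sum_j2^j\beta_j$, and put

$$S:=\{3b\,\iota(\beta)+3j+\beta_j:\ \beta\in\{0,1\}^b,\ 0\le j<b\}.$$

Then $0\in S\subseteq[0,p-2]$, and no two elements of $S$ are consecutive modulo $p$. Let $\psi_p(k)$ be $0$ if $k\equiv0 \pmod p$, be $\frac12$ if $k\bmod p\in S\setminus\{0\}$, and be $1$ otherwise. This function is subadditive, because any two nonzero values sum to at least one.

The pairs $(h_{p,3j},h_{p,3j+1})$ satisfy (S1) by the spacing of $S$. Given a word $\beta^p$ for each $p$, the Chinese remainder theorem provides an $x\in X$ with $x\equiv3b\,\iota(\beta^p)\pmod p$ for all $p$. This proves (S2). $\square$

**Lemma 4.4** *For all $s,\Delta\ge1$ there is a model satisfying (A1) and (A2), with $W,W'$ integral and bounded by $\Delta$, $m=1$, $c=0$, and $X$ a finite set of consecutive integers, that has at least $d(s,\Delta)/C_s$ switches.*

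**Proof:** The model with $\Phi=\|\cdot\|_1$, $T=e_1$, $X=\{0,1\}$ and $\varphi_o=\frac12$ has the switch $(0,e_1)$. We may therefore assume that $\Delta$ is large in terms of $s$.

For $s=1$, take $\Pi=\{\Delta\}$ and the largest admissible $b$ in Lemma 4.3. Let $W$ have the columns $a=1,\dots,\Delta$ with costs $\psi_\Delta(a)$, and let $W'=(1,-1)$ with unit costs. Subadditivity gives $\Phi(k)=\psi_\Delta(k)$ for integers $k\ge0$. Hence (6) holds with $T=-1$, $\varphi_o=\frac12$ and $h_{\Delta,o}=o$, and $b$ is of order $\log\Delta$.

Now let $s\ge2$. We place different prime periods in disjoint narrow cones. The continuous variables will then cancel the linear growth of $\Phi$, so that only the periodic parts remain. We write $t=(\tilde t,t_s)$ with $\tilde t\in\mathbb R^{s-1}$, and $\asymp$ denotes equality up to factors depending on $s$.

*Step 1 (Parameters).* Let $D$ be the largest power of two with $20D\le\Delta$, and put

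$$R:=2\Big\lceil\big(D^{s/2-1}\sqrt{\log D}\big)^{1/(s-1)}\Big\rceil,\qquad Y:=DR^{s-1}.$$

Then $R/D\to0$ as $\Delta\to\infty$, and $Y\asymp d(s,\Delta)$. Consider the grid of all $z\in\{1+3R,1+6R,\dots\}^{s-1}$ with $\|z\|\le D$. Its cardinality is of order $(D/R)^{s-1}=D^s/Y\asymp Y/\log Y$. By the prime number theorem, the number of primes in $(Y/2,Y]$ has the same order.

Choose a subset $\mathcal Z$ of the grid with $|\mathcal Z|\asymp Y/\log Y$, and assign distinct primes $p=p(z)\in(Y/2,Y]$ to its points. They form the set $\Pi$. Let $b$ be maximal with $3b2^b\le Y/2$. Then $b|\Pi|\asymp Y$, so it remains to realize (6).

*Step 2 (Short representatives).* For $z\in\mathcal Z$ define

$$g_z:=(z,D),\qquad \|t\|_z:=\max\Big\{\frac{|t_s|}{D},\frac{\|\tilde t-t_sz/D\|}{R}\Big\},\qquad \ell_z(t):=\sum_{j=1}^{s-1}R^{j-1}(Dt_j-z_jt_s).$$

We claim that every integer $k\in[0,Y)$ equals $\ell_z(\sigma)$ for some $\sigma\in\mathbb Z^s$ with $\|\sigma\|_z\le2$.

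The number $\sum_jR^{j-1}z_j$ is odd and $D$ is a power of two. So there is a $\sigma_s\in\{0,\dots,D-1\}$ such that $D$ divides $k+\sigma_s\sum_jR^{j-1}z_j$. Then

$$k/D+\sum_jR^{j-1}\{z_j\sigma_s/D\}$$

is an integer in $[0,2R^{s-1})$. Write it as $\sum_jR^{j-1}k_j$ with integers $0\le k_j<2R$. The choice $\sigma_j:=\lfloor z_j\sigma_s/D\rfloor+k_j$ proves the claim.

Let $\lambda_z$ be $\ell_z$ multiplied by an inverse of $D$ modulo $p=p(z)$. Then $\lambda_z(g_z)=0$ and $\lambda_z(e_1)\equiv1\pmod p$. By the claim, for each integer $k$ there is a $\sigma(k)\in\mathbb Z^s$ with $\lambda_z(\sigma(k))\equiv k\pmod p$ and $\|\sigma(k)\|_z\le2$. We take $\sigma(0)=0$.

*Step 3 (Integer variables).* The *columns of type $z$* are the vectors $a=10g_z+v$ with $v\in\mathbb Z^s$ and $\|v\|_z\le5$. They satisfy $5D\le a_s\le15D$ and $\|a\|\le15D+5R\le\Delta$. Moreover, $\zeta:=D\tilde a/a_s$ satisfies $\|\zeta-z\|\le R$.

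For $z'\in\mathcal Z\cup\{0\}$ put $u_{z'}:=(2Dz',-\|z'\|_2^2)$. Then

$$u_{z'}^Ta=a_s\big(\|\zeta\|_2^2-\|\zeta-z'\|_2^2\big).$$

In each coordinate where $z'$ differs from $z$, it differs by at least $3R$. So $z$ is the unique point of $\mathcal Z\cup\{0\}$ nearest to $\zeta$. By integrality,

$$u_z^Ta\ge u_{z'}^Ta+1\quad(z'\in\mathcal Z\setminus\{z\}),\qquad u_z^Ta\ge1\qquad\text{for all }a\text{ of type }z.\tag{7}$$

In particular, a column has only one type.

Let $W$ consist of the columns of all types, a column $a$ of type $z$ having cost $u_z^Ta+\psi_{p(z)}(\lambda_z(a))$. Let $\Gamma(w)\in[0,\infty]$ be the least cost of a representation $w=Wy$ with nonnegative integer $y$. With $N:=|X|+3b$ we claim that

$$\Gamma(w)=u_z^Tw+\psi_{p(z)}(k)\qquad\text{for }w=10Ng_z+ke_1,\quad k=0,\dots,N-1.\tag{8}$$

A representation using a column of another type costs at least $u_z^Tw+1$, by (7). One using only type $z$ costs at least the right-hand side of (8), by subadditivity. For equality put

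$$v_0:=\sigma(k),\qquad v_l:=\sigma(l-1)+e_1-\sigma(l)\quad(1\le l\le k),\tag{9}$$

and $v_l:=0$ for $k<l<N$. These vectors sum to $ke_1$ and satisfy $\|v_l\|_z\le5$. Moreover, $\lambda_z(v_0)\equiv k$ and $\lambda_z(v_l)\equiv0$ for $l\ge1$. Hence the $N$ columns $10g_z+v_l$ attain (8).

*Step 4 (Continuous variables).* Let $\Theta$ be a large number. The matrix $W'$ consists of the columns $a$ of each type $z$, with costs $\Theta u_z^Ta$, and the columns $\pm e_j$, with costs $\Theta\max_{z\in\mathcal Z}\|u_z\|$. Then (A1) holds, and (A2) holds with $u=0$.

Let $\phi$ be the value function of the linear program with matrix $W'$ and $\Theta=1$. Then

$$\Phi(t)=\min_{w\in\mathbb Z^s}\{\Gamma(w)+\Theta\phi(t-w)\}.\tag{10}$$

By (7), each $u_z$ is dual feasible for this linear program. Thus $\phi(t)=u_z^Tt$ on the cone generated by the columns of type $z$. Also $\phi(t)\ge\|t\|/\Delta$ for all $t$, since every column has cost at least one and norm at most $\Delta$.

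Set

$$T:=-\Big(1-\frac1\Theta\Big)e_1,\qquad \varphi_o:=\frac{\Theta}{4\Delta}+\frac12,\qquad h_{p(z),o}:=10Ng_z+oe_1+\eta g_z,$$

where $\eta=\eta(z,o,\Theta)$ solves

$$u_z^T(10Ng_z+oe_1)+\Theta\eta\,u_z^Tg_z=\frac{\Theta}{4\Delta}.$$

For $x\in X$ we have $h_{p(z),o}-Tx=w+\theta$ with

$$w=10Ng_z+(x+o)e_1,\qquad\theta=\eta g_z-\frac x\Theta e_1 .$$

As $\Theta\to\infty$, $\eta$ tends to $1/(4\Delta\,u_z^Tg_z)>0$. For large $\Theta$, therefore, $\theta$ is a nonnegative combination of the type $z$ columns $10g_z$ and $10g_z-e_1$. Consequently $\phi(\theta)=u_z^T\theta\to1/(4\Delta)$, and eventually $\|\theta\|\le\Delta\phi(\theta)\le\frac12$. Fix $\Theta\ge4\Delta$ so large that this holds for the finitely many triples $(z,o,x)$.

In (8) and in $\Theta\phi(\theta)$ the terms $x\,u_z^Te_1$ have opposite signs. They cancel, leaving

$$\Gamma(w)+\Theta\phi(\theta)=\frac\Theta{4\Delta}+\psi_{p(z)}(x+o).$$

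Every other integer vector has distance at least $\frac12$ from $w+\theta$. Its value in (10) is thus at least $\Theta/(2\Delta)\ge\Theta/(4\Delta)+1$. Hence

$$\Phi(h_{p(z),o}-Tx)=\frac{\Theta}{4\Delta}+\psi_{p(z)}(x+o),$$

which gives (6). $\square$

**Proposition 4.5** *Consider the model of Lemma 4.4. For every $n\geq 1$ and every, possibly randomized, rule that selects $\hat x\in X$ from $n$ independent observations, there is a finitely supported $\mu$ with*

$$\mathbb E\,Q_{\mathbb P}(\hat x,\mu)-\min_{x\in X}Q_{\mathbb P}(x,\mu)\ \ge\ C_s^{-1}\min\Big\{1,\sqrt{d(s,\Delta)/n}\Big\}.$$

*A lower bound of the same order holds for $\sup_\mu\mathbb E\,\mathcal E_n(\mu)$.*

**Proof:** We use Assouad's method [17]. Let $J$ be the number of switches and $\delta:=\frac14\min\{1,\sqrt{J/n}\}$. For $\beta\in\{0,1\}^J$, let $\mu_\beta$ put mass $(1+\delta)/(2J)$ on $h_i^{\beta_i}$ and mass $(1-\delta)/(2J)$ on $h_i^{1-\beta_i}$, for every $i$. By (S1) and (S2), the optimal value is $(1-\delta)/2$.

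Put $\hat\beta_i:=0$ if $h_i^0\notin M(\hat x)$, and $\hat\beta_i:=1$ otherwise. If $\hat\beta_i\ne\beta_i$, then $h_i^{\beta_i}\in M(\hat x)$ by (S1). So the optimality gap is at least $\delta/J$ times the number of indices with $\hat\beta_i\ne\beta_i$.

If $\beta$ and $\beta'$ differ in one component, the laws of the two samples have Kullback–Leibler divergence

$$\frac{n\delta}{J}\log\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}{J}\le\frac14 .$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. For uniformly distributed $\beta$, each event $\{\hat\beta_i\ne\beta_i\}$ therefore has probability at least $\frac14$. Hence the expected gap is at least $\delta/4$ for some $\beta$, and Lemma 4.4 gives the first assertion. The second follows by taking for $\hat x$ a minimizer of the sampled problem. $\square$

For fixed $s$ and sufficiently small $\varepsilon$, a sample size of order $d(s,\Delta)\,\varepsilon^{-2}$ is thus necessary and sufficient for expected accuracy $\varepsilon$ in the worst case. Minimizing the sampled objective attains this order. The hard models have many columns, large costs and a large set $X$, none of which enters Proposition 4.2.

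## 5 Extension to Random Costs

We finally allow $q$ and $q'$ to be random as well. Then $\mu$ is a distribution of triples $(h,q,q')$ whose costs satisfy (A2), and $M(x)$ is the set of triples with total costs above $\varphi_o$. The matrices $W,W',T$ remain fixed.

**Proposition 5.1** *With random costs, for all $s,\Delta,n\ge1$, all models satisfying (A1) with $W,W'$ integral and bounded by $\Delta$, and all such $\mu$,*

$$\mathbb E\,\mathcal E_n(\mu)\le C_s\min\Big\{1,\sqrt{\Delta^s/n}\Big\}.$$

*For a suitable model with one integer first-stage variable, the lower bounds of Proposition 4.5 hold with $\Delta^s$ in place of $d(s,\Delta)$.*

**Proof:** In the proof of Lemma 4.1, apply Lemma 3.6 to each of the $d$ triples with its own cost vector. The bound $H$ does not depend on the costs, and all periods divide $P^*:=\operatorname{lcm}\{1,\dots,V\}$. So the VC dimension is at most $2s\log_2P^*+108s^2\log_2V$. Chebyshev's estimate $\log P^*\le CV$ gives the upper bound.

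For the lower bound we may again assume that $\Delta$ is large. Let $\Pi$ be the set of primes in $(\Delta^s/2,\Delta^s]$, and let $b$ be maximal with $3b2^b\le\Delta^s/2$. Then $b|\Pi|\asymp\Delta^s$. Let $W$ consist of all nonzero integer vectors of norm at most $\Delta$, and let $W'=(I,-I)$ with unit costs $q'$. Put $\lambda(t):=\sum_j\Delta^{j-1}t_j$, and let the cost vector $q^p$ assign $\psi_p(\lambda(a))$ to the column $a$.

With $\sigma(k)$ the vector of base-$\Delta$ digits of $k\bmod p$, the nonzero vectors in (9) are columns of $W$. Together with subadditivity, this shows that the least cost of representing $ke_1$ by integer variables is $\psi_p(k)$, for all integers $k\ge0$. Covering a nonzero integer vector by continuous variables costs at least one. Hence $\Phi(ke_1)=\psi_p(k)$ under the costs $(q^p,q')$.

Now (6) holds for the triples $(oe_1,q^p,q')$, with $T=-e_1$, $c=0$ and $\varphi_o=\frac12$. The proof of Proposition 4.5 applies unchanged. $\square$

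No such result holds for a random technology matrix. Let $W=W'=(1,-1)$, $q=0$ and $q'=(1,1)$, so that $\Phi(t)=\operatorname{dist}(t,\mathbb Z)$. Take $h=0$, $c=0$, $\varphi_o=\frac14$, $X=\{1,2,\dots\}$, and $T$ uniformly distributed on $[0,1]$. Every $x\in X$ has excess probability $\frac12$. For any observations $T_1,\dots,T_n$, however, Dirichlet's approximation theorem gives an $x\in X$ with $\operatorname{dist}(T_ix,\mathbb Z)\le\frac14$ for all $i$. The sampled optimal value is then zero for every $n$.
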